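# Root-*n* oracle equivalence for conditional variance curves in stochastic regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Fan & Yao (1998) showed that, if the regression function is twice differentiable, the conditional variance at a fixed point can be estimated with the limit distribution of a local linear benchmark that knows the regression function. We prove a corresponding result for the whole curve, at a finer precision and for much rougher regression functions. The data are stationary and absolutely regular at a polynomial rate. They have slightly more than four conditional moments, nondegenerate squared errors, a positive Lipschitz design density and bounded moment-weighted two-point densities. Suppose that the variance function is twice continuously differentiable, the bandwidth is of order $n^{-1/5}$, and the regression function has Hölder exponent $\alpha>5/18$. We construct an estimator whose distribution in $L^2$ of a compact interval agrees with that of the benchmark to within $o(n^{-1/2})$. The exponent is sharp: for $\alpha\le 5/18$ no estimator has this property uniformly, even with independent Gaussian errors. For $5/18<\alpha\le5/16$, uniform agreement at this precision is possible in distribution but impossible sample by sample.

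*Some key words*: Absolutely regular; Conditional variance; Coupling; Cross-fitting; Local linear regression; Oracle property; Smoothness threshold; Volatility.

## 1. INTRODUCTION

Many questions about volatility concern a curve rather than its value at one point. One may ask whether a parametric volatility model fits, whether the variance is monotone, or how large a confidence region for the curve must be. The regression function is a nuisance in each case, and it is natural to ask when ignorance of it is harmless.

Consider a strictly stationary sequence $\{(X_i,Y_i)\}$ of pairs distributed as $(X,Y)$, with
$$
Y_i=m(X_i)+e_i,\qquad e_i=\sigma(X_i)\varepsilon_i,\qquad E(\varepsilon_i\mid X_i)=0,\quad E(\varepsilon_i^2\mid X_i)=1. \tag{1·1}
$$
The errors need not be martingale differences, and their conditional law may vary with $X_i$. Nonlinear autoregression is the case $X_i=Y_{i-1}$. If $m$ were known, one could estimate $\sigma^2$ by local linear smoothing of the $e_i^2$. We call this benchmark $\hat\sigma_{\rm o}^2$.

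Theorem 1 of Fan & Yao (1998) states that, for twice differentiable $m$, smoothing squared residuals reproduces the normal limit of $\hat\sigma_{\rm o}^2(x)$ at a fixed $x$. See Hall & Carroll (1989) and Ruppert et al. (1997) for related results with independent data. With the optimal bandwidth, the comparison is made at the scale $n^{-2/5}$.

Later work went in two directions. The first weakens the smoothness of $m$. For independent data and twice differentiable $\sigma^2$, the rate $n^{-2/5}$ is attainable exactly when the Hölder exponent $\alpha$ of $m$ is at least $1/5$. This was proved by Wang et al. (2008) for fixed designs and by Shen et al. (2020) for random designs. Aronow & Lopatto (2026) and Dobriban et al. (2026) study rates for a constant variance in higher dimensions.

The second direction strengthens the comparison while keeping $m$ smooth. Zhao & Wu (2008) construct simultaneous bands for time series. Closest to our aim, Cai & Yang (2015) and Cai et al. (2019) show for independent data that a spline-kernel estimator is uniformly within $o_p(n^{-1/2})$ of its benchmark. Carter (2007) approximates the whole Gaussian fixed-design experiment when $\alpha>3/4$.

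The precision $n^{-1/2}$ matters for global inference. The $L^2$ error of a kernel smoother has size $n^{-2/5}$, but its random fluctuations have size only $n^{-1/2}$ (Hall, 1984). First-order equivalence therefore does not transfer the limit distribution of a statistic based on $L^2$ distance.

We determine exactly how smooth $m$ must be for the distribution of the benchmark curve to be reproducible at this precision. For a bandwidth of order $n^{-\gamma}$ with $0<\gamma\le1/5$, and under the conditions in Appendix 1, the answer is
$$
\alpha>\frac1{4-2\gamma}. \tag{1·2}
$$
At the optimal order of bandwidth this is $\alpha>5/18$. Sufficiency holds under the mixing rate of Fan & Yao (1998), and necessity holds already for independent Gaussian data. To our knowledge both statements are new, even for independent data.

Section 2 defines the estimator and states the two theorems. Section 3 compares them with what other methods can achieve, and § 4 gives some consequences. Conditions and proofs are in the appendices.

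## 2. MAIN RESULTS

### 2·1. *The estimator*

The conditions are imposed on an interval of covariate values, taken to be $J=[0,1]$; the covariate need not be confined to $J$. We estimate $\sigma^2$ on a compact interval $I\subset(0,1)$ of positive length. Write $H=L^2(I)$, with norm $\|\cdot\|$.

Let $W$ be a kernel, $h$ a bandwidth and $W_h=h^{-1}W(\cdot/h)$. The local linear fit at $x$ to responses $U_i$ $(i\in S)$ is the intercept $c_0$ of the minimiser of
$$
\sum_{i\in S}\{U_i-c_0-c_1(X_i-x)\}^2W_h(X_i-x). \tag{2·1}
$$
The fitted curve is set to zero if the normal equations are singular anywhere on $I$. The benchmark $\hat\sigma^2_{\rm o}$ is the fit with $U_i=e_i^2$ and $S=\{1,\dots,n\}$.

Take three folds $S_1,S_2,S_3$, each of $N=\lfloor(n-2\lceil\log n\rceil)/3\rfloor$ consecutive indices, separated by gaps of length $\lceil\log n\rceil$. Divide $J$ into cells of equal length $b$. Put $K(y,y')=1/b$ if $y$ and $y'$ lie in the same cell, and $K(y,y')=0$ otherwise. Let $\tilde p_s$ be the histogram estimator of the design density from fold $s$, with $\lceil n^{1/3}\rceil$ equal bins on $J$. Define
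$$
\hat m_s(y)=\frac1{N\tilde p_s(y)}\sum_{i\in S_s}K(X_i,y)Y_i ,
$$
with value zero if $\tilde p_s(y)=0$ or $y\notin J$. For $i\in S_s$, let $s'$ and $s''$ label the other two folds, and put
$$
\hat r_i=\{Y_i-\hat m_{s'}(X_i)\}\{Y_i-\hat m_{s''}(X_i)\}. \tag{2·2}
$$
Our estimator $\hat\sigma^2$ is the fit (2·1) with $U_i=\hat r_i$ and $S=S_1\cup S_2\cup S_3$.

Multiplying residuals from two undersmoothed fits on separate folds is the double cross-fitting of Newey & Robins (2018); see also McClean et al. (2024). Our contribution is the distribution theory.

### 2·2. *Asymptotic distribution*

For random elements $F$ and $G$ of $H$, define
$$
d_n(F,G)=\sup_\Phi\,\bigl|E\Phi(n^{1/2}F)-E\Phi(n^{1/2}G)\bigr|,
$$
where $\Phi:H\to[-1,1]$ ranges over functions with Lipschitz constant at most one. By Strassen's theorem (Dudley, 2002, § 11.6), $d_n(F_n,G_n)\to0$ if and only if $F_n$ and $G_n$ have copies on a common probability space whose distance in $H$ is $o_p(n^{-1/2})$.

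Let $p$ be the density of $X$, $\lambda^2(x)=E\{(\varepsilon^2-1)^2\mid X=x\}$ and $\sigma_W^2=\int t^2W(t)\,dt$. Dots denote derivatives.

**THEOREM 1.** *Assume Conditions 1–5 of Appendix 1.*

(i) *For each $x\in I$ there is a nonrandom $\mu_n(x)=\sigma^2(x)+\frac12h^2\sigma_W^2\ddot\sigma^2(x)+o(h^2)$ such that, in distribution,*
$$
(nh)^{1/2}\{\hat\sigma^2(x)-\mu_n(x)\}\to N\Bigl(0,\ \frac{\sigma^4(x)\lambda^2(x)}{p(x)}\int W^2\Bigr).
$$

(ii) *If also $h\ge n^{-1/5}(\log n)^{-c}$ for some $c>0$ and all large $n$, then*
$$
d_n(\hat\sigma^2,\hat\sigma^2_{\rm o})\to0 ,
$$
*uniformly over processes satisfying the conditions with the same constants.*

Part (i) recovers the conclusion of Fan & Yao (1998) without differentiability of $m$. Part (ii) is the main result. For $h\asymp n^{-\gamma}$ with $0<\gamma\le1/4$, a cell length satisfying Condition 5 exists exactly when (1·2) holds. We do not prove part (ii) for $\gamma>1/5$.

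*Remark* 1. The following heuristic explains (1·2). After centring and multiplication by $n^{1/2}$, the benchmark resembles a standard normal vector of dimension $D=1/h$. With about $k=nb$ observations per cell, estimating $m$ adds a bias of norm $n^{1/2}b^{2\alpha}$ and noise of variance $1/k$ per coordinate. This noise has length $(D/k)^{1/2}$, which may diverge. Yet the laws $N(0,I_D)$ and $N\{0,(1+1/k)I_D\}$ can be coupled to within $D^{1/2}/k$. It is thus enough that $k\gg h^{-1/2}$ and $nb^{4\alpha}\to0$. The same square root of the dimension governs sample amplification (Axelrod et al., 2022). Lemma 4 makes the argument rigorous for dependent, heavy-tailed data, without requiring the whole benchmark curve to be approximately Gaussian.

### 2·3. *Efficiency*

Fix $L>0$. Let $\mathcal G(\alpha)$ consist of the models (1·1) with the following properties:

- the pairs are independent, $X$ is uniform on $J$, and $\varepsilon$ is standard normal and independent of $X$;
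- $|m|\le L$ and $|m(y)-m(y')|\le L|y-y'|^\alpha$;
- $\sigma^2\ge1$, and $\sigma^2-1$ and its first two derivatives are continuous and bounded in absolute value by $L$.

Define
$$
r_n(\alpha)=\inf_{\tilde\sigma^2}\ \sup_{\mathcal G(\alpha)}\ d_n(\tilde\sigma^2,\hat\sigma^2_{\rm o}),
$$
where the infimum is over all estimators, including randomised ones. Clearly $0\le r_n(\alpha)\le2$.

**THEOREM 2.** *Let $W$ satisfy Condition 3, let $h\asymp n^{-\gamma}$ with $0<\gamma\le1/5$, and put $\alpha_*=1/(4-2\gamma)$. For $0<\alpha\le1/2$,*
$$
r_n(\alpha)\to0\quad(\alpha>\alpha_*),\qquad \liminf_{n\to\infty} r_n(\alpha_*)>0,\qquad r_n(\alpha)\to2\quad(\alpha<\alpha_*).
$$

Thus $\hat\sigma^2$ succeeds on every Hölder class on which any estimator can. Independence, normality and knowledge of the design density do not lower the threshold.

### 2·4. *Bandwidth selection*

The cell length can be chosen without knowing $\alpha$. If $h\asymp n^{-\gamma}$ with $0<\gamma\le1/4$, the choice
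$$
1/b=\lceil nh^{1/2}/(\log n)^2\rceil
$$
satisfies Condition 5 simultaneously for all $\alpha>1/(4-2\gamma)$. In particular, $h$ may have the order $n^{-1/5}$ that is optimal when $m$ is known. Data-dependent choices of $h$ are not treated here.

## 3. OTHER ESTIMATORS

### 3·1. *Residual-based estimators*

For ordinary squared residuals from a fit with bandwidth $h_2$, the usual bound on the added bias is $h_2^{2\alpha}+(nh_2)^{-1}$. This bound can be $o(n^{-1/2})$ only if $\alpha>1/2$.

There is also a limit to the usual method of proof, which shows that the difference between estimator and benchmark, computed from the same sample, is negligible.

**PROPOSITION 1.** *In the setting of Theorem 2, suppose that $\alpha\le1/(4-4\gamma)$. Then no estimator satisfies $\|\tilde\sigma^2-\hat\sigma^2_{\rm o}\|=o_p(n^{-1/2})$ uniformly over $\mathcal G(\alpha)$.*

For $\gamma=1/5$ this excludes all $\alpha\le5/16$. In the range $5/18<\alpha\le5/16$, Theorem 1(ii) therefore cannot follow from a same-sample comparison such as that of Cai & Yang (2015), whatever estimator is used.

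### 3·2. *Difference-based estimators*

Differencing tolerates rough means (Brown & Levine, 2007; Wang et al., 2008; Shen et al., 2020), although differences of fixed length inflate the variance (Hall et al., 1990). For $1/5\le\alpha<5/18$ and independent data, such estimators attain the rate of the benchmark. Theorem 2 shows that in this range they, like all other estimators, are nevertheless asymptotically at the maximal distance $d_n$ from it in the worst case.

## 4. APPLICATIONS

*Example* 1. Let $\mathcal F$ be any nonempty subset of $H$, for instance the power functions fitted to interest rates by Fan & Yao (1998), or the monotone functions. The map $f\mapsto\inf_{g\in\mathcal F}\|f-g\|$ has Lipschitz constant one. Hence, under the assumptions of Theorem 1(ii) and for any constants $c_n$,
$$
n^{1/2}\inf_{g\in\mathcal F}\|\hat\sigma^2-g\|-c_n
$$
converges in distribution if and only if its benchmark version does, and the limits coincide. By uniformity this remains true under local alternatives that satisfy the conditions with fixed constants. The choice $\mathcal F=\{\sigma^2\}$ gives the corresponding statement for confidence balls.

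*Example* 2. Consider a stationary autoregression $X_{i+1}=m(X_i)+\sigma(X_i)\varepsilon_i$ satisfying Conditions 1 and 4, with $\inf\sigma>0$. Suppose the innovations are identically distributed and independent of the past, with a bounded density and a finite moment of order $4(1+\delta)$. Then Condition 2 holds. Indeed, the transition density is bounded; for $j=1$ the error $e_0$ is bounded when $X_0,X_1\in J$, and for $j\ge2$ one conditions on $X_0,\dots,X_{j-1}$.

## APPENDIX 1

### *Regularity conditions*

The constants $A<\infty$, $\alpha\in(0,1/2]$ and $\delta\in(0,1]$ are fixed. Smoother regression functions are covered by $\alpha=1/2$.

*Condition* 1. On $J$, the functions $p$ and $\sigma^4\lambda^2$ are continuous and take values in $[1/A,A]$. The functions $m,\sigma^2,\dot\sigma^2,\ddot\sigma^2$ are continuous and bounded in absolute value by $A$. For $y,y'\in J$,
$$
|p(y)-p(y')|\le A|y-y'|,\qquad |m(y)-m(y')|\le A|y-y'|^\alpha .
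$$

*Condition* 2. For $y\in J$, $E(|e|^{4(1+\delta)}\mid X=y)\le A$. For all $j\ge1$ and Borel sets $B\subset J^2$,
$$
E\bigl[(1+e_0^2)(1+e_j^2)1\{(X_0,X_j)\in B\}\bigr]\le A\,{\rm Leb}(B).
$$

*Condition* 3. The kernel $W$ is a symmetric Lipschitz density supported in $[-1,1]$, whose derivative has bounded variation. The Epanechnikov kernel qualifies.

*Condition* 4. The absolute regularity coefficients of $\{(X_i,Y_i)\}$ satisfy $\sum_{j\ge1}j^2\beta(j)^{\delta/(1+\delta)}\le A$.

*Condition* 5. The number $1/b$ is an integer, and
$$
h\to0,\qquad\liminf nh^4>0,\qquad nbh^{1/2}/\log n\to\infty,\qquad nb^{4\alpha}\to0 .
$$

*Remark* 2. The mixing rate and the order of the moments are those of Fan & Yao (1998) with $\delta>0$. Our assumptions are stronger than theirs in some secondary respects. They hold on an interval, the moment bound is conditional, $\lambda^2$ is positive, and the kernel is slightly more regular. The two-point bound in Condition 2 is not in their list, although their proof uses a bound of this kind after their equation (A2·4).

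## APPENDIX 2

### *Proofs*

Throughout, $n$ is large, and $c,C$ are positive constants that depend neither on $n$ nor on the particular process. Put
$$
k=nb,\qquad D=1/h,\qquad \zeta=e^2-\sigma^2(X),\qquad \beta_j=\beta(j)^{\delta/(1+\delta)} .
$$
Condition 5 gives $b=o(n^{-1/2})$ and $k^2h/(\log n)^2\to\infty$. Condition 4 and the Cauchy–Schwarz inequality give $\sum\beta_j^{1/2}\le C$. By monotonicity, $\beta(j)\le\beta_j^2\le Cj^{-6}$.

Write $|\cdot|_2$ for the norm of $L^2(J)$, and extend functions on $J$ by zero. For a finite index set $S$ and a variable $\eta=\eta(X,Y)$, let
$$
\Xi_S(g;\eta)=|S|^{-1}\sum_{i\in S}\bigl[g(X_i)\eta_i-E\{g(X)\eta\}\bigr],\qquad \Xi_s=\Xi_{S_s}.
$$
Functions computed from other folds are held fixed in this expectation. We allow $g$ to be $H$-valued. The main example is $\kappa(y)=W_h(y-\cdot)$, for which $\|\kappa(y)\|^2\le CD$.

We use four published results. Here $\mathcal W$ is the quadratic Wasserstein distance, and $\Sigma,\Gamma,\Lambda$ are nonnegative definite matrices.

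* **Berbee (1979).** If $U$ and $V$ have absolute regularity coefficient $\beta$, there is a copy of $V$ that is independent of $U$ and differs from $V$ with probability $\beta$. Hence $M$ blocks separated by gaps of length $q$ may be replaced by independent blocks with the same marginal laws, outside an event of probability at most $M\beta(q)$.
* **Zhai (2018, Theorem 1.1).** If $\xi_1,\dots,\xi_M$ are independent, identically distributed, centred vectors in $\mathbb R^d$ with covariance $\Sigma$ and norm at most $B$, then $\mathcal W\{\sum\xi_t,N(0,M\Sigma)\}\le5d^{1/2}B(1+\log M)$.
* **Powers & Størmer (1970).** We have $\|\Sigma^{1/2}-\Gamma^{1/2}\|_{\rm HS}^2\le\|\Sigma-\Gamma\|_{\rm tr}$, in the Hilbert–Schmidt and trace norms. Hence $\mathcal W^2\{N(0,\Sigma),N(0,\Gamma)\}\le\|\Sigma-\Gamma\|_{\rm tr}$.
* **Douglas (1966).** If $\Gamma\le\Sigma+\Lambda$, then $\Gamma^{1/2}=\Sigma^{1/2}C_1+\Lambda^{1/2}C_2$ for some matrices $C_1,C_2$ of operator norm at most one.

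The first result lets us treat the three folds as independent from now on.

**LEMMA 1.** (a) *Suppose $|\eta|\le C(1+e^2)$ when $X\in J$. There is a symmetric operator $\mathcal R$ on $L^2(J)$, depending on $\eta$ and $S$, with $\|\mathcal R\|_{\rm HS}\le C$ and*
$$
|S|\,E\,\Xi_S(g;\eta)^2=\int g^2(y)E(\eta^2\mid X=y)p(y)\,dy+\langle g,\mathcal Rg\rangle\le C|g|_2^2 .
$$
*For $g=W_h(\cdot-x)$, we have $h\langle g,\mathcal Rg\rangle\to0$ uniformly in $S$. For $H$-valued $g$, we have $|S|\,E\|\Xi_S(g;\eta)\|^2\le C\int\|g(y)\|^2dy$.*

(b) *If $\xi_i=\xi(X_i,Y_i)$ is $H$-valued and centred, with $E\|\xi_i\|^{4(1+\delta)}\le1$, then $E\|\xi_1+\dots+\xi_\ell\|^4\le C\ell^2$.*

*Proof.* (a) The lag-$j$ covariance is $\iint g(y)g(y')c_j(y,y')\,dy\,dy'$. Here $c_j$ is the density on $J^2$ of the measure $B\mapsto E[\eta_0\eta_j1\{(X_0,X_j)\in B\}]$, minus its counterpart under independence. Conditions 1 and 2 give $|c_j|\le C$. Berbee's lemma and Hölder's inequality, applied to $\eta_0\eta_j\,{\rm sign}\,c_j(X_0,X_j)$, give $\iint|c_j|\le C\beta_j$. Thus $c_j$ has $L^2$ norm at most $C\beta_j^{1/2}$, which is summable. Centring at lag zero adds one bounded kernel of rank one. This proves the first assertion.

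For $g=W_h(\cdot-x)$, the two bounds on $c_j$ give
$$
h|\langle g,\mathcal Rg\rangle|\le Ch+C\sum_j\min(h,\beta_j/h).
$$
This tends to zero by dominated convergence, since the $j$th term is at most $\beta_j^{1/2}$. The $H$-valued bound follows coordinatewise.

(b) Expand the fourth power. Order the four indices of a term as $t_1\le\dots\le t_4$, and let $r=\max(t_2-t_1,t_4-t_3)$. Replacing the end variable separated by $r$ with an independent copy makes the expectation zero. By Berbee's lemma and Hölder's inequality, the term is at most $2\beta_r$ in absolute value, where $\beta_0=1$. At most $C\ell^2(r+1)$ terms have a given $r$, and $\sum(r+1)\beta_r\le C$. ∎

For $\eta\in\{m(X),e,Y\}$, define
$$
u_s^\eta(y)=\Xi_s\{K(\cdot,y);\eta\}/p(y)\qquad(y\in J).
$$

**LEMMA 2.** *Each $u=u_s^\eta$ satisfies*
$$
Eu(y)^2\le C/k,\qquad E\Bigl(\int gu\Bigr)^2\le C|g|_2^2/n\quad\{g\in L^2(J)\}, \tag{A2·1}
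$$
*and, for a sufficiently large constant $C_0$,*
$$
\int(|u|-\bar u)_+^2=o_p(h),\qquad \bar u=C_0(k^{-1}\log n)^{1/2}=o(h^{1/4}). \tag{A2·2}
$$
*Also, $\sup_J|\tilde p_s-p|=o_p(n^{-3/10})$.*

*Proof.* Both parts of (A2·1) follow from Lemma 1(a). For the second, note that averaging over cells is a contraction in $L^2(J)$.

Cut the fold into blocks of length $q_0=\lceil n^{1/6}\rceil$, the last possibly shorter. Treat odd and even blocks separately. Since $n\beta(q_0)/q_0\to0$, each family may be taken to be independent.

Fix a cell $Q$, and let $\xi=\sum\eta_i1(X_i\in Q)$, the sum being over one block. Condition 2 gives $E\xi^2\le Cq_0b$. If the block has one point in $Q$, then $\xi$ is a single $\eta_i$. If it has more, then $\xi^2\le2\sum_{i\ne j}\eta_i^21(X_i,X_j\in Q)$. Therefore, with $\tau=(k/\log n)^{1/2}$,
$$
E\{\xi^21(|\xi|>\tau)\}\le C(q_0b\tau^{-2}+q_0^2b^2).
$$
The centred variables $\xi1(|\xi|>\tau)$ thus contribute to $u(y)$ a term with second moment at most $C(k^{-2}\log n+q_0/n)=o(h)$.

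The centred variables $\xi1(|\xi|\le\tau)$ are bounded by $2\tau$, and their variances sum to at most $Ck$. By Bernstein's inequality and a union bound, their sum is at most $C(k\log n)^{1/2}$ in absolute value in every cell, with probability tending to one. This proves (A2·2).

For a bin of $\tilde p_s$, the block counts are at most $q_0$, and their variances sum to at most $Cn^{2/3}$. Bernstein's inequality and the Lipschitz condition on $p$ give $\sup|\tilde p_s-p|=O_p(n^{-1/3}\log n)$. ∎

**LEMMA 3.** *Put $f_s=\sum_{r<s}\{u_r^m(X)m(X)-u_r^e(X)e\}$. There is a nonrandom function $\mu_n$, with the expansion in Theorem 1(i), such that*
$$
\hat\sigma_{\rm o}^2=\mu_n+\frac1{3p}\sum_{s=1}^3\Xi_s(\kappa;\zeta)+o_p(n^{-1/2}), \tag{A2·3}
$$
$$
\hat\sigma^2=\mu_n+\frac1{3p}\sum_{s=1}^3\Xi_s(\kappa;\zeta+f_s)+o_p(n^{-1/2}), \tag{A2·4}
$$
*both in $H$ and at each fixed $x\in I$. At each $x$, $\Xi_s(\kappa;f_s)$ has second moment at most $C/(nhk)$.*

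*Proof. The smoother.* Let $w_l(y)=W_h(y-x)\{(y-x)/h\}^l$ and $V_l=|S|^{-1}\sum_{i\in S} w_l(X_i)U_i$. The fit (2·1) is $(1,0)\mathsf M^{-1}(V_0,V_1)^{\rm T}$, where $\mathsf M$ has entries $|S|^{-1}\sum w_{l+l'}(X_i)$ for $l,l'\in\{0,1\}$. We have $E\mathsf M=p(x)\,{\rm diag}(1,\sigma_W^2)+O(h)$.

Each entry $F$ of $\mathsf M-E\mathsf M$ is Lipschitz in $x$. Lemma 1 gives $E\|F\|^2\le C/(nh)$ and $E\|\dot F\|^2\le C/(nh^3)$. Hence
$$
\sup_IF^2\le C(\|F\|^2+\|F\|\|\dot F\|)=O_p\{1/(nh^2)\}=O_p(h^2).
$$
Uniformly in $x\in I$, the fit therefore equals
$$
V_0/p+O_p(h)(|V_0|+|V_1|). \tag{A2·5}
$$
If $EV_l^2\le C/(nh)$ uniformly in $x$, the second term is $o_p(n^{-1/2})$, in $H$ and pointwise. This applies to $U_i=\zeta_i$.

For the responses $\sigma^2(X_i)$, subtract the tangent line at $x$, which the fit reproduces. The resulting $V_l$ have mean $O(h^2)$ and standard deviation $O\{h^2(nh)^{-1/2}\}$. Replacing $\mathsf M$ and $V_l$ by their means changes the fit by $O_p(hn^{-1/2})$. The result of this replacement defines $\mu_n$, which does not depend on $S$, and Taylor's formula gives its expansion. The $O(\log n)$ indices outside the folds are negligible by Lemma 1. This proves (A2·3), and also the same expansion for the fit to the $e_i^2$ on the three folds.

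*The residuals.* The numerator $N^{-1}\sum K(X_i,y)Y_i$ of $\hat m_s$ equals $pu_s^Y+mp+O(b^\alpha)$. By Lemma 2, with probability tending to one,
$$
\Delta_s:=\hat m_s-m=u_s^Y+\rho_s,\qquad|\rho_s|\le\omega(1+|u_s^Y|),\qquad\omega=C(b^\alpha+n^{-3/10})=o(n^{-1/4}).
$$
The exceptional event depends only on fold $s$. On it, redefine $\rho_s=0$ and $\Delta_s=u_s^Y$.

Take $U_i=\hat r_i-e_i^2$ and $w=w_l$. Fold $s$ contributes to $3V_l$ the amount
$$
-\Xi_s\{w(\Delta_{s'}+\Delta_{s''});e\}+\Xi_s(w\Delta_{s'}\Delta_{s''};1)+\int w\Delta_{s'}\Delta_{s''}\,p .
$$
Independence of the folds, Lemma 1 and (A2·1) give the following bounds on second moments, uniformly in $x$:

- $C(k^{-1}+\omega^2)^2/(nh)$ for $\Xi_s(w\Delta_{s'}\Delta_{s''};1)$;
- $C\omega^2/(nh)$ for $\Xi_s(w\rho_{s'};e)$ and for $\int w\rho_{s'}u_{s''}^Yp$;
- $C\omega^4$ for $\int w\rho_{s'}\rho_{s''}p$, using Minkowski's inequality.

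All these bounds are $o(1/n)$. What remains of $3V_l$ is
$$
\sum_{r<s}\Bigl\{\int wu_r^Yu_s^Yp-\Xi_s(wu_r^Y;e)-\Xi_r(wu_s^Y;e)\Bigr\}. \tag{A2·6}
$$

For a finite sum $G(y,y')=\sum g_t(y)g_t'(y')$, put $\mathcal B(G;\eta,\eta')=\sum\Xi_r(g_t;\eta)\Xi_s(g_t';\eta')$. Then
$$
E\mathcal B(G;\eta,\eta')^2\le Cn^{-2}\iint G^2 . \tag{A2·7}
$$
To see this, take a singular value decomposition of $G$, with diagonal matrix $\mathsf S$ of singular values. The left side is ${\rm tr}(\mathsf S\mathsf A\mathsf S\mathsf A')$, where the covariance matrices $\mathsf A,\mathsf A'$ have operator norm at most $C/n$ by Lemma 1.

Now let $G(y,y')=K(y,y')w(y')/p(y')$. The three terms in (A2·6) are $\mathcal B(G'';Y,Y)$, $\mathcal B(G;Y,e)$ and $\mathcal B(G';e,Y)$. Here $G'$ and $G''$ replace $(w/p)(y')$ by $(w/p)(y)$ and by the cell average of $w/p$, respectively. The function $w/p$ has Lipschitz constant $O(h^{-2})$ and support of length at most $2h$. So $G'$ and $G''$ are within squared $L^2$ distance $Cb/h^3=o(n)$ of $G$, and (A2·7) lets us replace them by $G$.

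Since $Y=m(X)+e$, the summand in (A2·6) then becomes
$$
\mathcal B(G;m,m)-\mathcal B(G;e,e)=\Xi_s(wu_r^m;m)-\Xi_s(wu_r^e;e).
$$
By (A2·7), its second moment is at most $C/(nhk)$. Now (A2·5) gives (A2·4). ∎

The terms involving $f_s$ need not be $o_p(n^{-1/2})$. The next lemma shows that they nevertheless leave the distribution asymptotically unchanged.

**LEMMA 4.** *Under the assumptions of Theorem 1(ii), the distance $d_n\{\Xi_s(\kappa;\zeta+f_s),\Xi_s(\kappa;\zeta)\}$, computed conditionally on the other two folds, tends to zero in probability.*

*Proof.* Write $f_s=\sum_ju_j(X)\eta^{(j)}$, a sum of at most four terms with $\eta^{(j)}\in\{m(X),-e\}$. Expectations are conditional on the $u_j$ unless stated otherwise. We have $D\le n^{0.201}$. Put
$$
\ell=\lceil n^{0.325}\rceil,\qquad q=\lceil n^{0.12}\rceil .
$$

*Step 1: finitely many dimensions and independent blocks.* Let $P$ be the orthogonal projection of $H$ onto the functions that are linear on each of $\lceil n^{0.27}\rceil$ equal subintervals. Its rank is $d\asymp n^{0.27}$. On one subinterval, linear interpolation of $\kappa(y)$ has error at most $C/d$ times the variation of its derivative there. The total variation of that derivative is $O(D^2)$, so $\|\kappa(y)-P\kappa(y)\|^2\le CD^4/d^3$.

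Fill fold $s$ with $M$ blocks of length $\ell$, separated by gaps of length $q$. Replace $\kappa$ by $P\kappa$, and discard the indices outside the blocks. By Lemma 1, each of the two statistics, multiplied by $n^{1/2}$, changes by a term with mean squared norm at most
$$
C\{D^4/d^3+D(q/\ell+\ell/n)\}\Bigl(1+\sum|u_j|_2^2\Bigr)=o_p(1).
$$
Since $M\beta(q)\le Cn^{0.675-0.72}$, the blocks may be taken to be independent.

It remains to compare $\varrho\sum_{t\le M}(a_t+z_t)$ with $\varrho\sum_{t\le M}a_t$, where $\varrho=(n\ell)^{1/2}/N$, so that $\varrho^2M\le C$. The pairs $(a_t,z_t)$ are independent copies of
$$
a=\ell^{1/2}\Xi_{\{1,\dots,\ell\}}(P\kappa;\zeta),\qquad z=\ell^{1/2}\Xi_{\{1,\dots,\ell\}}(P\kappa;f_s).
$$
For $\phi$ in the range of $P$, let $T\phi(y)=\langle\kappa(y),\phi\rangle$. Then $|T\phi|_2\le\|\phi\|$ and $\langle a,\phi\rangle=\ell^{1/2}\Xi_{\{1,\dots,\ell\}}(T\phi;\zeta)$, and similarly for $z$.

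*Step 2: large blocks.* Call a block bad if $\|a\|>D$, and good otherwise. This does not involve the $u_j$. Since $E\|a\|^2\le CD$, we have ${\rm pr}({\rm bad})\le C/D$.

Write $z=z'+z''$, where $z'$ uses the $u_j$ clipped to $[-\bar u,\bar u]$. Lemma 1 and (A2·2) give
$$
E\|z''\|^2=o_p(1),\qquad E\|z'\|^4\le CD^2\bar u^4=o(D). \tag{A2·8}
$$
By the Cauchy–Schwarz inequality, $E(\|z\|^21_{\rm bad})=o_p(1)$.

Let $E_*$ and ${\rm cov}_*$ refer to the law of a block given that it is good. The vector $z1_{\rm bad}+(E_*z)1_{\rm good}$ is centred, with mean squared norm at most $CE(\|z\|^21_{\rm bad})$. So $\varrho$ times its sum over the blocks is negligible. After subtracting it, the two sums to be compared are
$$
A_0+\varrho\sum_{t\ {\rm good}}\{a_t+z_t-E_*(a+z)\},\qquad A_0+\varrho\sum_{t\ {\rm good}}(a_t-E_*a), \tag{A2·9}
$$
where $A_0=\varrho\sum_{t\ {\rm bad}}a_t+\varrho\sum_{t\ {\rm good}}E_*a$. Condition on which blocks are bad and on their values. Then $A_0$ is a common constant and may be dropped. The $M'\le M$ good blocks are independent and identically distributed.

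*Step 3: Gaussian approximation of the good blocks.* On a good block, $a+z'1(\|z'\|\le D)$ has norm at most $2D$. By (A2·8), its mean squared distance from $a+z$ is $o_p(1)$. Replacing $a+z$ by it changes both the centred sum in (A2·9) and the Gaussian law with the same covariance by $o_p(1)$ in $\mathcal W$. For the Gaussian laws, use a Gaussian pair with the joint covariance of the two vectors.

Zhai's bound for the truncated sum is at most
$$
C\varrho\,d^{1/2}D\log n\le Cn^{-0.3375+0.135+0.201}\log n\to0,
$$
uniformly in $M'$. It applies equally to the second sum in (A2·9). Since $\varrho^2M'\le C$, it suffices to prove
$$
\mathcal W\bigl[N\{0,{\rm cov}_*(a+z)\},N(0,\Sigma)\bigr]=o_p(1),\qquad\Sigma={\rm cov}_*(a). \tag{A2·10}
$$

*Step 4: the cross-covariance.* Let $\phi_1,\dots,\phi_d$ be an orthonormal basis of the range of $P$. Put $\tilde a_i=\langle a-E_*a,\phi_i\rangle1_{\rm good}/{\rm pr}({\rm good})$. The cross-covariance of $a$ and $z$ on a good block has entries $\Psi_{il}=E(\tilde a_i\langle z,\phi_l\rangle)$.

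By Lemma 1, the linear functional $g\mapsto E\{\tilde a_i\ell^{1/2}\Xi_{\{1,\dots,\ell\}}(g;\eta^{(j)})\}$ equals $\int g\chi_{ij}$ for some $\chi_{ij}$ with $|\chi_{ij}|_2^2\le CE\tilde a_i^2$. The functions $\chi_{ij}$ do not depend on the $u_j$, and
$$
\Psi_{il}=\sum_j\int u_j\,(T\phi_l)\,\chi_{ij}.
$$
We have $\sum_l\{T\phi_l(y)\}^2\le CD$ and $\sum_iE\tilde a_i^2\le CD$. Averaging now over the $u_j$ and using (A2·1), we get $E\|\Psi\|_{\rm HS}^2\le CD^2/n$. Hence $\|\Psi\|_{\rm tr}=O_p(d^{1/2}Dn^{-1/2})=o_p(1)$.

By the Powers–Størmer inequality, we may replace ${\rm cov}_*(a+z)$ in (A2·10) by $\Sigma+{\rm cov}_*(z)$. By (A2·8), we may then replace it by $\Sigma+\Gamma$, where $\Gamma={\rm cov}_*(z')$. Lemma 1 gives
$$
\Gamma\le C\bar u^2\,T^*T. \tag{A2·11}
$$

*Step 5: absorbing $\Gamma$.* Write $a=a'+a''$, according to the decomposition $\zeta=\zeta1(|\zeta|\le\tau)+\zeta1(|\zeta|>\tau)$ with $\tau$ a large constant. When ${\rm pr}({\rm bad})\le1/2$, any centred variable $\xi$ satisfies ${\rm var}_*(\xi)\ge E\xi^2-2E(\xi^21_{\rm bad})$. Therefore
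$$
\langle\Sigma\phi,\phi\rangle\ge E\langle a,\phi\rangle^2-4E\langle a'',\phi\rangle^2-4E(\langle a',\phi\rangle^21_{\rm bad}).
$$
On $J$ we have $E(\zeta^2\mid X)\ge1/A$ and $E\{\zeta^21(|\zeta|>\tau)\mid X\}\le C\tau^{-2\delta}$. By Lemma 1, for $\tau$ large the first two terms together are at least $2c|T\phi|_2^2+\langle T\phi,\mathcal RT\phi\rangle$, where $\|\mathcal R\|_{\rm HS}\le C$.

Let $-\mathcal R_0$ be the spectral part of $\mathcal R$ with eigenvalues below $-c$. Then $\mathcal R+\mathcal R_0\ge-c$ and ${\rm tr}\,\mathcal R_0\le\|\mathcal R\|_{\rm HS}^2/c$. It follows that
$$
\Sigma+\Lambda\ge cT^*T,\qquad\Lambda=T^*\mathcal R_0T+4E(a'\otimes a'\,1_{\rm bad}).
$$
Lemma 1(b) gives $E\|a'\|^4\le CD^2$, so ${\rm tr}\,\Lambda\le CD^{1/2}$ by the Cauchy–Schwarz inequality.

By (A2·11), $\Gamma\le\epsilon(\Sigma+\Lambda)$ with $\epsilon=C\bar u^2=o(D^{-1/2})$. Douglas's lemma gives $\Gamma^{1/2}=\epsilon^{1/2}(\Sigma^{1/2}C_1+\Lambda^{1/2}C_2)$. With $Z,Z'$ independent standard normal vectors, $N(0,\Sigma+\Gamma)$ is thus the law of
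$$
\Sigma^{1/2}(Z+\epsilon^{1/2}C_1Z')+\epsilon^{1/2}\Lambda^{1/2}C_2Z'.
$$
The last term has mean squared norm at most $\epsilon\,{\rm tr}\,\Lambda\to0$. The first has the same law as $\Sigma^{1/2}(1+\epsilon C_1C_1^*)^{1/2}Z$, whose mean squared distance from $\Sigma^{1/2}Z$ is at most $\epsilon^2\,{\rm tr}\,\Sigma\le C\epsilon^2D\to0$. This proves (A2·10). ∎

*Proof of Theorem* 1. (i) Let $g=W_h(\cdot-x)$. By Lemma 3 it suffices to consider $(nh)^{1/2}\Xi_{\{1,\dots,n\}}(g;\zeta)/p(x)$. Its variance tends to the stated value by Lemma 1.

Truncating $\zeta$ at a fixed level $\tau$ removes a term with variance at most $C\tau^{-2\delta}+o(1)$. For the truncated sum, use blocks of length $\ell$ and gaps of length $q$ as in Lemma 4. The discarded indices contribute variance $O(q/\ell+\ell/n)$, and the blocks may be taken to be independent. Each normalised block is bounded by $C\tau\ell(nh)^{-1/2}$, which tends to zero because $nh\ge cn^{3/4}$. By Lemma 1, the block variances sum to the stated value plus $O(\tau^{-2\delta})+o(1)$. Apply Lindeberg's theorem and then let $\tau\to\infty$.

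(ii) The distance $d_n$ is bounded by 2 and is invariant under a common translation. Multiplication by $1/(3p)$ increases it by at most a constant factor. Conditioning on folds 1 and 2, Lemma 4 therefore removes $f_3$ from (A2·4) at a cost $o(1)$ in $d_n$. Conditioning next on folds 1 and 3, it removes $f_2$. As $f_1=0$, what remains is (A2·3). Every bound used in this part is uniform over the processes in question. ∎

*Proof of Theorem* 2. The case $\alpha>\alpha_*$ follows from Theorem 1(ii) and § 2·4. For $\alpha\le\alpha_*$ we exhibit a Lipschitz loss under which the benchmark beats every estimator. Hiding variance in a random mean follows Wang et al. (2008) and Shen et al. (2020). Accumulating small differences of Bayes risk over many coordinates follows Axelrod et al. (2022).

*Step 1: the prior.* Let $\phi$ be a smooth density supported on $[-1,1]$ and positive on $(-1,1)$, and put $\psi=W*\phi$. Choose $M\asymp1/h$ disjoint intervals $I_t=[x_t-2h,x_t+2h]\subset I$. Put $\phi_t=\phi\{(\cdot-x_t)/h\}$ and $\psi_t=W_h*\phi_t=\psi\{(\cdot-x_t)/h\}$.

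Fix $\nu\ge1$, with $\nu=1$ if $\alpha=\alpha_*$. Divide each $I_t$ into equal cells $Q$ of length $b=k/n$, where now $k\sim h^{-1/2}/\nu$. Let $g_Q$ be the symmetric tent function of height one on $Q$. Take independent fair variables $\theta_t\in\{0,1\}$ and $\xi_Q\in\{-1,1\}$, and set
$$
\sigma^2=1+a\sum_t\theta_t\psi_t,\qquad m=\tau\sum_t(1-\theta_t)\sum_{Q\subset I_t}\xi_Qg_Q, \tag{A2·12}
$$
where $a=a_0(nh)^{-1/2}$ and $\tau^2=c_0a/k$. The small constants $a_0,c_0$ do not depend on $\nu$.

We have $a\le Ca_0h^2$. The Hölder constant of $m$ is at most $2\tau b^{-\alpha}$, where $\tau^2\sim c_0a_0\nu n^{-1/2}$ and $b^{2\alpha_*}\asymp n^{-1/2}$. Thus (A2·12) lies in $\mathcal G(\alpha)$ for small $a_0$ and large $n$.

Put $\epsilon_n=\{\log n/(nh)\}^{1/2}$, and note that $a+\epsilon_n=o(1/k)$. By Bernstein's inequality, the following hold for all $Q$ and $t$ with probability tending to one: $Q$ contains at most $2k$ design points, and
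$$
\sum_ig_Q(X_i)^2\ge k/4,\qquad\sum_i\psi_t(X_i)^2=nh\{1+O(\epsilon_n)\}\int\psi^2 .
$$
We condition on such a design.

In computing probabilities we may replace the $\xi_Q$ by standard normal variables. In each cell this affects only the component of the responses along the vector $(g_Q(X_i))_i$. Its law changes from $\frac12N(s,1)+\frac12N(-s,1)$ to $N(0,1+s^2)$, with $s^2=O(a)$. Relative to $N(0,1)$, these laws have densities with Hermite expansions $\sum_js^jE(\xi_Q^j)H_j/j!$, which agree for $j\le3$. The density of $N(0,1+s^2)$ is at least half that of $N(0,1)$, so the $\chi^2$ divergence is $O(a^4)$. There are at most $n$ cells and $na^4\to0$. Hence the joint law of $\theta$ and the data changes by $o(1)$ in total variation.

*Step 2: the loss of information.* Put $F(x)=1/(1+e^x)$ and $R(v)=\frac12EF(v/2+v^{1/2}Z)$, with $Z$ standard normal. Then $R(v)$ is the Bayes squared-error risk for a fair $\theta\in\{0,1\}$ based on one observation from $N(\theta v^{1/2},1)$. Its derivative
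$$
\dot R(v)=\tfrac14E(\dot F+\ddot F)(v/2+v^{1/2}Z)
$$
is continuous and equals $-1/16$ at zero. Take $a_0$ so small that $\dot R\le-1/32$ on $[0,v_0]$, where $v_0=\frac12a_0^2\int\psi^2$.

Given $\theta_t$, the responses in $I_t$ are now centred Gaussian with covariance $1+\mathsf E_{\theta_t}$. Here $\mathsf E_1=a\,{\rm diag}\{\psi_t(X_i)\}$ and $\mathsf E_0=\tau^2\sum_Qg_Qg_Q^{\rm T}$, with $g_Q$ read as the vector of its values at the design points. Define $v_t=\frac12\|\mathsf E_1-\mathsf E_0\|_{\rm HS}^2$. Then
$$
\begin{aligned}
v_t&=\frac{a^2}2\sum_i\psi_t(X_i)^2-a\tau^2\sum_{Q,i}\psi_t(X_i)g_Q(X_i)^2+\frac{\tau^4}2\sum_Q\Bigl\{\sum_ig_Q(X_i)^2\Bigr\}^2\\
&\le v_0+O(\epsilon_n)-(cc_0-8c_0^2)a_0^2/k,
\end{aligned}
$$
where $c$ depends only on $\psi$. For small $c_0$, therefore, $v_t\le v_0-c'/k$ with $c'>0$.

Under $\theta_t=1$, the loglikelihood ratio is distributed as $\frac12\sum\{\omega_iZ_i^2-\log(1+\omega_i)\}$. The $Z_i$ are independent standard normal variables, and the $\omega_i$ are the eigenvalues of $(1+\mathsf E_0)^{-1/2}(\mathsf E_1-\mathsf E_0)(1+\mathsf E_0)^{-1/2}$. Both $\mathsf E_0$ and $\mathsf E_1$ have operator norm $O(a)$, so $\max|\omega_i|=O(a)$ and $\frac12\sum\omega_i^2=v_t+O(a)$. The loglikelihood ratio thus has mean $v_t/2+O(a)$ and variance $v_t+O(a)$. The third absolute moments of its centred summands add up to $O(a)$.

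Let $\pi_t^*$ be the posterior mean of $\theta_t$. The Bayes risk $E\{\pi_t^*(1-\pi_t^*)\}$ is half the expectation, under $\theta_t=1$, of $F$ at the loglikelihood ratio. Since $F$ has three bounded derivatives, Lindeberg's replacement argument gives
$$
E\{\pi_t^*(1-\pi_t^*)\}=R(v_t)+O(a)\ge R(v_0)+c/k. \tag{A2·13}
$$

*Step 3: a Lipschitz loss.* Put $\pi(z)=F(v_0/2-v_0^{1/2}z)$, the Bayes rule that attains $R(v_0)$. For $f\in H$, define
$$
Z_t(f)=\frac{n\langle\phi_t,f-1\rangle}{(2nh\int\psi^2)^{1/2}},\qquad\mathcal L_\theta(f)=M^{-1/2}\sum_t\Bigl([\theta_t-\pi\{Z_t(f)\}]^2-R(v_0)\Bigr).
$$
The $\phi_t$ have disjoint supports and norms $O(h^{1/2})$. Hence $|\mathcal L_\theta(f)-\mathcal L_\theta(f')|\le Cn^{1/2}\|f-f'\|$, with $C$ independent of $\theta$ and $\nu$.

Take any estimator $\tilde\sigma^2$, and write $\pi_t=\pi\{Z_t(\tilde\sigma^2)\}$. Then
$$
\mathcal L_\theta(\tilde\sigma^2)\ge\mathcal L':=M^{-1/2}\sum_t\bigl\{\pi_t^*(1-\pi_t^*)-R(v_0)+(\theta_t-\pi_t^*)(1-2\pi_t)\bigr\}.
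$$
The $\pi_t^*$ are independent. Given the data and any randomisation, the $\theta_t-\pi_t^*$ are independent and centred. By (A2·13), $\mathcal L'$ has mean at least $cM^{1/2}/k\ge c_1\nu$ and variance at most one, where $c_1>0$ does not depend on $\nu$.

For the benchmark, apply (A2·5) with $U_i=e_i^2-1$. Up to an error $o_p(1)$, $\mathcal L_\theta(\hat\sigma_{\rm o}^2)$ equals the variable $\mathcal L''$ obtained by replacing $Z_t(\hat\sigma^2_{\rm o})$ with
$$
\Bigl(2nh\int\psi^2\Bigr)^{-1/2}\sum_i\psi_t(X_i)(e_i^2-1).
$$
Given the design and $\theta_t$, this sum has mean $\theta_tv_0^{1/2}+O(\epsilon_n)$ and variance $1+O(\epsilon_n)$. The third absolute moments of its centred summands add up to $O(\epsilon_n)$. By Lindeberg's argument again, each term in the sum defining $\mathcal L''$ has mean $O(\epsilon_n)$ given the design. These terms are independent. So $\mathcal L''$ has mean $O(M^{1/2}\epsilon_n)=o(1)$ and variance at most one.

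*Step 4: conclusion.* Let $\alpha=\alpha_*$, and clip $\mathcal L_\theta$ to $[-B,B]$. By the bounds on means and variances, the prior-averaged clipped loss is at least $c_1-C/B-o(1)$ for $\tilde\sigma^2$. For the benchmark it is at most $C/B+o(1)$. Fix $B$ large. A constant multiple of the clipped loss is admissible in the definition of $d_n$, so $\liminf r_n(\alpha_*)>0$.

Let $\alpha<\alpha_*$. By Chebyshev's inequality, each of the events $\mathcal L_\theta(\tilde\sigma^2)>2c_1\nu/3$ and $\mathcal L_\theta(\hat\sigma^2_{\rm o})<c_1\nu/3$ has probability at least $1-C\nu^{-2}-o(1)$. Compose $\mathcal L_\theta$ with the function that rises linearly from $-1$ to $1$ between these two levels and is constant outside them. For large $\nu$ the result is admissible in the definition of $d_n$. Hence $\liminf r_n(\alpha)\ge2-C\nu^{-2}$, and $\nu$ is arbitrary. ∎

*Proof of Proposition* 1. Take $\sigma^2=1$ and $m$ as in (A2·12), now with $k\sim1/h$ and $\tau^2=c_0n^{-1/2}$. Since $b\asymp n^{-(1-\gamma)}$, this model lies in $\mathcal G(\alpha)$ for small $c_0$.

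With probability tending to one, each cell has at most $2k$ points. For such a design, the $\chi^2$ divergence between the two possible laws of the responses in $I_t$ is
$$
\prod_{Q\subset I_t}\cosh\Bigl\{\tau^2\sum_ig_Q(X_i)^2\Bigr\}-1\le\exp(Chk)=O(1).
$$
Every rule for guessing the $\theta_t$ therefore has an expected proportion of errors bounded away from zero.

Let $\bar\sigma^2$ be the local linear fit to the observable $Y_i^2$. Applying (A2·5) to $U_i=m^2(X_i)+2m(X_i)e_i$ gives $\bar\sigma^2-\hat\sigma_{\rm o}^2=W_h*m^2+o_p(n^{-1/2})$ in $H$. On $[x_t-h,x_t+h]$,
$$
W_h*m^2=(1-\theta_t)\tau^2\{1/3+o(1)\}.
$$
Suppose that $\|\tilde\sigma^2-\hat\sigma_{\rm o}^2\|=o_p(n^{-1/2})$ uniformly. Guess $\theta_t$ by comparing the average of $\bar\sigma^2-\tilde\sigma^2$ over this interval with $\tau^2/6$. Each wrong guess contributes at least $ch/n$ to $\|\bar\sigma^2-\tilde\sigma^2-W_h*m^2\|^2$, which is $o_p(1/n)$. The proportion of errors would then tend to zero in probability, a contradiction. ∎
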